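# Simulated Annealing with Constant Temperature on an Infinite Feasible Region Need Not Have a Critical Temperature

Claude

*Autonomous unpublished manuscript*

The constant temperature simulated annealing algorithm of Alrefaei and Andradóttir estimates the optimal solution by the most visited state, after normalization. On a finite feasible region it converges almost surely at every temperature. We ask which temperatures work on a countably infinite region. We assume connected neighborhood structures of bounded degree with weights bounded above and below, a finite nonempty optimal set, noise of bounded variance, and sample sizes with summable reciprocals. We show that convergence has probability zero or one. On every such neighborhood structure, the sets of convergent temperatures that arise as the objective function varies are exactly the countable unions of closed sets. For example, the algorithm may converge almost surely precisely when $T>1$, or precisely when $T$ is rational, while converging in probability at all temperatures. We also give explicit necessary and sufficient conditions for convergence on the half-line, and on $\mathbb Z^d$ for objective functions within a constant of a nondecreasing function of the maximum norm. In the latter class the critical growth is $T\ln\ln|x|$ for $d\le2$ and $(d-2)T\ln|x|$ for $d\ge3$. Finally, we show that sample sizes of order $k^\gamma$ with $\gamma<1$ do not suffice in general.

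*(Global Optimization; Simulated Annealing; Simulation Optimization; Most Visited States)*

## 1. Introduction

We study the discrete stochastic optimization problem

$$\min_{x\in\mathcal S}f(x),\qquad f(x)=E[h(x,Y_x)],\tag{1}$$

where $\mathcal S$ is countably infinite and $f$ is observed by sampling the random variables $Y_x$. Buffer sizes and inventory levels with no natural upper bound lead to such feasible regions. We write $\mathcal S^*$ for the set of minimizers.

For finite $\mathcal S$ and exact function values, Hajek (1988) shows that logarithmic cooling has a critical constant separating success from failure. Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) analyze cooling with noisy values. Alrefaei and Andradóttir (1999) instead hold the temperature $T$ fixed and report the state with the largest normalized number of visits. For finite $\mathcal S$, they prove almost sure convergence at every $T>0$ whenever the sample sizes tend to infinity.

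Infinite feasible regions have been treated for other methods. Andradóttir (1995) gives conditions under which the most visited state of a comparison method converges to a local optimizer. Andradóttir (2006) proves global convergence for a broad class of random search methods using estimators based on sample averages.

The closest mathematical work concerns favorite sites of random walks. Bass and Griffin (1985) show that the most visited site of simple random walk on $\mathbb Z$ tends to infinity. Hu and Shi (2015) show that the favorite sites of certain null recurrent walks on Galton–Watson trees are tight. Chen et al. (2018) find a phase transition between bounded and unbounded favorite sites for a related family. Their proof of unboundedness uses the largest local time in one excursion, and we use the same quantity. These results concern particular walks, without a temperature or estimation error.

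It is natural to expect a critical temperature on an infinite region. Lowering $T$ preserves both the recurrence of the search and the summability of $e^{-f/T}$. Our main result, Theorem 8, shows that it need not preserve convergence. The set of convergent temperatures is an $F_\sigma$ set (a countable union of closed sets), and it is subject to no other restriction. The reason is that convergence depends on how the good states are spread over the scales of electrical resistance, and these scales change with $T$. We are not aware of earlier work on this question or of the explicit tests in Theorems 6 and 9.

In §2 we give a general convergence criterion. In §3 we characterize the sets of convergent temperatures. Integer lattices are treated in §4 and slowly increasing sample sizes in §5. We conclude in §6.

## 2. A Convergence Criterion for Noisy Functions

Each $x\in\mathcal S$ has a set of neighbors $N(x)\subset\mathcal S\setminus\{x\}$. Let $R'\ge0$ be a symmetric function with $R'(x,y)>0$ exactly when $y\in N(x)$. Put $D(x)=\sum_yR'(x,y)$ and $R(x,y)=R'(x,y)/D(x)$.

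**ASSUMPTION 1.** *The neighborhood graph is infinite and connected. For some $\kappa\ge2$, we have $D(x)\le\kappa$ and $R'(x,y)\ge1/\kappa$ for all $x\in\mathcal S$ and $y\in N(x)$.*

**ASSUMPTION 2.** *The set $\mathcal S^*$ is finite and nonempty.*

**ASSUMPTION 3.** *We have $\operatorname{Var}h(x,Y_x)\le\sigma^2<\infty$ for all $x$, and the sample sizes satisfy $\sum_k1/L_k<\infty$.*

Assumption 1 is in force throughout. It implies $|N(x)|\le\kappa^2$, $D(x)\ge1/\kappa$, and $R(x,y)\ge\kappa^{-2}$ for $y\in N(x)$.

**Algorithm 1** (Alrefaei and Andradóttir 1999)

*Step 0:* Choose $X_0\in\mathcal S$. Set $k=0$ and $X_0^*=X_0$.

*Step 1:* Draw a candidate $Z_k$ from $R(X_k,\cdot)$.

*Step 2:* For $s=X_k,Z_k$, let $\hat f_k(s)$ be the average of $L_k$ new independent copies of $h(s,Y_s)$. The two averages may use common random numbers.

*Step 3:* Set $X_{k+1}=Z_k$ with probability $\exp(-[\hat f_k(Z_k)-\hat f_k(X_k)]^+/T)$. Otherwise set $X_{k+1}=X_k$.

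*Step 4:* Increase $k$ by one. Let $X_k^*$ maximize $V_k(x)/D(x)$, where $V_k(x)=\#\{0\le i\le k:X_i=x\}$. Return to Step 1.

We say that the algorithm *converges* if $X_k^*\in\mathcal S^*$ for all large $k$. Ties in Step 4 may be broken arbitrarily.

For $y\ne x$, the transition probabilities are $P_k(x,y)=R(x,y)a_k(x,y)$, where $a_k$ is the expected acceptance probability. The *exact chain* has the matrix $P$ obtained by using $a(x,y)=\exp(-[f(y)-f(x)]^+/T)$ instead. It is reversible, with measure and conductances

$$m(x)=D(x)e^{-f(x)/T},\qquad c(x,y)=R'(x,y)e^{-\max\{f(x),f(y)\}/T}.$$

Let $\mathcal R$ denote effective resistance. We use three standard facts (Lyons and Peres 2016, Chapter 2).

- If $P$ is recurrent, or if $A$ separates $x\notin A$ from infinity, then
$$P_x\{\text{the chain hits }A\text{ before returning to }x\}=\frac1{m(x)\mathcal R(x,A)}.\tag{2}$$
A rejected move counts as a return. The number of visits to $x$ before hitting $A$ is therefore geometric with mean $m(x)\mathcal R(x,A)$.
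- (Nash-Williams.) If disjoint edge sets each separate $x$ from $A$, then $\mathcal R(x,A)$ is at least the sum of the reciprocals of their total conductances.
- (Thomson.) Every unit flow $\vartheta$ from $x$ to $A$ satisfies $\mathcal R(x,A)\le\sum_e\vartheta(e)^2/c(e)$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the problem and on $T$.

**DEFINITION 1.** Fix $o\in\mathcal S$. Start the exact chain at $o$, and let $\tau\le\infty$ be its first return time. Put

$$\xi(x)=\#\{0\le k<\tau:X_k=x\},\qquad\xi^*=\sup_x\xi(x),\qquad M(T)=E[\xi^*].$$

**DEFINITION 2.** A path with visit counts $V_k$ is *localized* if $V_k(o)\to\infty$ and

$$\sup_x\left|\frac{V_k(x)}{V_k(o)}-\frac{m(x)}{m(o)}\right|\to0.$$

It is *escaping* if, for every finite $F\subset\mathcal S$,

$$\limsup_{k\to\infty}\frac{\max_xV_k(x)}{1+\sum_{x\in F}V_k(x)}=\infty.$$

If a localized path exists, then $m$ is a uniform limit of finitely supported functions, so $m(x)\to0$ and $f(x)\to\infty$ as $x$ leaves finite sets. The optimal value is then separated from all other values of $f$, and the algorithm converges along that path. Along an escaping path, $X_k^*$ lies outside each finite set infinitely often. No path has both properties.

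**LEMMA 1.** *There is $b>0$ such that, for the exact chain and for Algorithm 1 with any noise and sample sizes,*

$$P\{\max_xV_k(x)<b\ln k\}\le\exp(-k^{1/3})$$

*for all large $k$. Hence, almost surely, $\max_xV_k(x)\ge b\ln k$ for all large $k$.*

**PROOF.** Let $r=\lfloor\ln k/(4\ln\kappa)\rfloor$. At any time, let $x$ be the current state and $y$ a neighbor. With conditional probability at least $\kappa^{-2r}\ge k^{-1/2}$, the next $r$ candidates all belong to $\{x,y\}$. One of these two states then receives at least $r/2$ visits, whichever moves are accepted. The probability that this fails in $\lfloor k/r\rfloor$ consecutive blocks is at most $(1-k^{-1/2})^{\lfloor k/r\rfloor}$, which gives the bound. The last assertion follows from the Borel–Cantelli lemma. □

To compare the noisy and exact chains, we insert pauses. Let $K_n$ be the number of heads in $n$ fair coin tosses independent of $\{X_k\}$. Call $W_n=X_{K_n}$ the *lazy version* of $\{X_k\}$, and let $U_n$ be its visit counts. The lazy version of the exact chain has matrix $Q=(I+P)/2$.

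**PROPOSITION 2.** *For the exact chain and for Algorithm 1, the following holds almost surely. If $\{W_n\}$ is localized, so is $\{X_k\}$; if $\{W_n\}$ is escaping, so is $\{X_k\}$.*

**PROOF.** The variables $G_k=\#\{n:K_n=k\}$ are independent and geometric with mean 2. Put $\bar U_k(x)=\sum_{i\le k}G_i1_{\{X_i=x\}}$. If $K_n=k$, then $V_k\le U_n\le\bar U_k$, and $U_n=\bar U_k$ for the last such $n$. Conditioning on $\{X_k\}$ and using the strong law, we obtain

$$\bar U_k(x)/V_k(x)\to2\quad\text{for each }x\text{ visited infinitely often}.\tag{3}$$

If $\{W_n\}$ is localized, then (3) gives $V_k(x)/V_k(o)\to m(x)/m(o)$ for each $x$. The convergence is uniform because $m$ vanishes at infinity and, for large $k$, we have $V_k(x)/V_k(o)\le3\bar U_k(x)/\bar U_k(o)$ for all $x$.

Next, $E[(4/3)^{G_0}]=2$. Markov's inequality therefore gives

$$P\{\bar U_k(x)>3V_k(x)+12\ln k\mid X_0,X_1,\ldots\}\le k^{-3}.$$

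At most $k+1$ states have been visited by time $k$. The Borel–Cantelli lemma and Lemma 1 show that $\max_x\bar U_k(x)\le(3+12/b)\max_xV_k(x)$ for all large $k$. Together with $V_{K_n}\le U_n\le\bar U_{K_n}$, this proves the second assertion. □

We also need the Kabanov–Liptser–Shiryaev theorem (Shiryaev 1996, Chapter VII, §6). Let $\tilde\mu$ and $\mu$ be laws of sequences in $\mathcal S$ with the same initial state. Let $\tilde q_n$ and $q_n$ be the corresponding conditional laws of the next term given the past. If, $\tilde\mu$-almost surely, $\tilde q_n\ll q_n$ for all $n$ and

$$\sum_n\sum_y\left(\sqrt{\tilde q_n(y)}-\sqrt{q_n(y)}\right)^2<\infty,\tag{4}$$

then $\tilde\mu\ll\mu$.

**PROPOSITION 3.** *Under Assumption 3, the law of the lazy version of Algorithm 1 is absolutely continuous with respect to the law of the $Q$-chain with the same initial state.*

**PROOF.** Let $\epsilon_k=\sigma/(T\sqrt{L_k})$. The function $\psi(u)=\exp(-u^+/(2T))$ has Lipschitz constant $1/(2T)$, and $\sqrt{a_k(x,y)}$ is the $L^2$ norm of $\psi(\hat f_k(y)-\hat f_k(x))$. The triangle inequality in $L^2$ gives $|\sqrt{a_k}-\sqrt a|\le\epsilon_k$, and hence $|a_k-a|\le2\epsilon_k$.

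Let $Q_k=(I+P_k)/2$. The diagonal entries of $Q_k$ and $Q$ are at least $1/2$ and differ by at most $\epsilon_k$. Treating the off-diagonal and diagonal terms separately, we get

$$\sum_y\left(\sqrt{Q_k(x,y)}-\sqrt{Q(x,y)}\right)^2\le\frac{\epsilon_k^2}2+\frac{\epsilon_k^2}2.$$

Given $W_0,\ldots,W_n$, the law of $W_{n+1}$ is $\tilde q_n=E[Q_{K_n}(W_n,\cdot)\mid W_0,\ldots,W_n]$, and $\tilde q_n\ll Q(W_n,\cdot)$. By convexity, the sum in (4) has expectation at most $\sum_nE[\epsilon_{K_n}^2]=2\sum_k\epsilon_k^2<\infty$. □

**THEOREM 4.** *Suppose that Assumptions 1 through 3 hold, and let $X_0$ be arbitrary. If $M(T)<\infty$, then Algorithm 1 converges almost surely. If $M(T)=\infty$, then almost surely $X_k^*$ lies outside each finite set infinitely often, so the algorithm does not converge.*

**PROOF.** First consider a homogeneous chain with matrix $P$ or $Q$, and define $\xi$ for that chain.

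If the chain is transient, each finite set receives finitely many visits, while the largest visit count tends to infinity by Lemma 1. The path is therefore escaping. Also $E[\xi^*]=\infty$, because $\xi^*=\infty$ almost surely on $\{\tau=\infty\}$.

If the chain is recurrent, its successive excursions from $o$ give independent copies $\xi_1,\xi_2,\ldots$ of $\xi$, with $E[\xi(x)]=m(x)/m(o)$. When $V_k(o)=n$, the counts $V_k$ lie between $\sum_{i<n}\xi_i$ and $\sum_{i\le n}\xi_i$, apart from the finite segment before the first visit to $o$.

Suppose that $E[\xi^*]<\infty$. Given $\epsilon>0$, dominated convergence provides a finite $F$ with $E[\max_{x\notin F}\xi(x)]<\epsilon$. Applying the strong law to this maximum and to each $\xi(x)$, $x\in F$, gives

$$\limsup_n\sup_x\Big|\frac1n\sum_{i\le n}\xi_i(x)-\frac{m(x)}{m(o)}\Big|\le\epsilon.$$

Thus the path is localized. (This is the usual proof of the strong law in a separable Banach space.)

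Suppose that $E[\xi^*]=\infty$. The second Borel–Cantelli lemma gives $\limsup_n\xi_n^*/n=\infty$. Each finite set receives $O(n)$ visits in $n$ excursions, so the path is escaping.

It follows that the $P$-chain is almost surely localized if $M(T)<\infty$ and almost surely escaping otherwise. The $Q$-chain also has one of the two properties almost surely, and by Proposition 2 it is the same one. Proposition 3 passes this property to the lazy version of Algorithm 1, and Proposition 2 passes it to Algorithm 1. □

**REMARK 1.** The proof shows that finiteness of $M(T)$ does not depend on $o$. It requires recurrence and $f(x)\to\infty$. It is implied by $\sum_xe^{-f(x)/T}<\infty$, since then $M(T)\le E[\tau]<\infty$. The next two sections concern the range between these conditions.

## 3. The Set of Convergent Temperatures

A *ray* is a path $x_0=o,x_1,x_2,\ldots$ with $x_n$ at graph distance $n$ from $o$. Rays exist by König's lemma.

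**DEFINITION 3.** A function $f$ that is bounded below is *concentrated on the ray* $\{x_n\}$ at temperature $T$ if:

1. the sum of $m(x)$ over the states off the ray is finite, and
2. the total conductance of the edges between distances $n-1$ and $n$ from $o$ is $\lesssim c(x_{n-1},x_n)$.

On $\{0,1,2,\ldots\}$ with nearest neighbor moves, every function that is bounded below has this property. In general, put $u_n=f(x_n)$ and

$$\rho_n=\sum_{l=1}^ne^{\max\{u_{l-1},u_l\}/T},\qquad B_j=\{n\ge1:2^j\le\rho_n<2^{j+1}\}.$$

Since $\rho_n\to\infty$, each *block* $B_j$ is finite. Define

$$\Phi(T)=\sum_{j\in\mathbb Z:\,B_j\ne\emptyset}\ \max_{n\in B_j}e^{-u_n/T}.\tag{5}$$

If $f$ is concentrated on the ray, the Nash-Williams and Thomson bounds give

$$\mathcal R(o,A)\gtrsim\rho_n,\qquad\mathcal R(x_l,x_n)\le\kappa|\rho_n-\rho_l|,\tag{6}$$

for every nonempty $A$ at distance at least $n$ from $o$. In particular, $P$ is recurrent.

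The next lemma uses the generalized second Ray–Knight theorem of Eisenbaum et al. (2000). Start a recurrent reversible chain at $o$, and give each visit to $x$ an independent exponential weight with mean $1/m(x)$. Let $\ell_t(x)$ be the weight accumulated at $x$ when the weight at $o$ reaches $t$. Let $\phi$ be an independent centered Gaussian process with $\phi_o=0$ and $E[(\phi_x-\phi_y)^2]=\mathcal R(x,y)$. Then

$$\{\ell_t(x)+\tfrac12\phi_x^2\}_{x}\ \overset{d}{=}\ \{\tfrac12(\phi_x+\sqrt{2t})^2\}_{x}.\tag{7}$$

**LEMMA 5.** *Suppose that $f$ is concentrated on the ray $\{x_n\}$, and let $A_s=\{x_l:\rho_l\le s\}$. For the excursions of either $P$ or $Q$, uniformly in $s>0$ and $n\ge1$,*

$$E\Big[\max_{x\in A_s}\frac1{m(x)}\sum_{i\le n}\xi_i(x)\Big]\lesssim s+n.$$

**PROOF.** Passing from $P$ to $Q$ only doubles the resistances, so we consider $P$. By (6), the increments of $\phi$ on $A_s$ have variances no larger than those of Brownian motion at the times $\kappa\rho_l$. The Sudakov–Fernique inequality therefore gives $0\le E[\max_{A_s}\phi]\le\sqrt{\kappa s}$. The variance of a Gaussian maximum is at most the largest individual variance, which is at most $\kappa s$. (See Boucheron et al. 2013 for both facts.) Applying this to $\phi$ and $-\phi$ yields $E[\max_{A_s}\phi^2]\le4\kappa s$. By (7),

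$$E[\max_{A_s}\ell_t]\le4\kappa s+2t.$$

The number $\Pi$ of excursions contributing to $\ell_t$ is Poisson with mean $m(o)t$ and is independent of the discrete path. Given the path and $\Pi$, the mean of $\ell_t(x)$ for $x\ne o$ is $\sum_{i\le\Pi}\xi_i(x)/m(x)$. Take $t=2n/m(o)$, so that $P\{\Pi\ge n\}\ge1/2$, and apply Jensen's inequality. The state $o$ itself contributes only $n/m(o)$. □

**THEOREM 6.** *If $f$ is concentrated on a ray at temperature $T$, then $M(T)<\infty$ if and only if $\Phi(T)<\infty$.*

**PROOF.** For each nonempty block, let $\mu_j$ be its term in (5), and put $\zeta_j=\max_{l\in B_j}\xi(x_l)/m(x_l)$. By (2) and (6), $p_j=P\{\zeta_j>0\}\lesssim2^{-j}$.

With probability at least $1/2$, one of the first $\lceil1/p_j\rceil$ excursions has $\zeta_j>0$. The first such excursion has the law of an excursion conditioned on $\zeta_j>0$. Lemma 5 thus gives

$$\frac{E[\zeta_j]}{2p_j}\lesssim2^{j+1}+\frac1{p_j},$$

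so $E[\zeta_j]\lesssim1$. The states off the ray receive a finite expected number of visits in total. Hence $M(T)\lesssim1+\sum_j\mu_j$.

Conversely, let $y_j$ be a state at which $\mu_j$ is attained. By (6), $\mathcal R(o,y_j)\asymp2^j$. An excursion therefore reaches $y_j$ with probability $\asymp2^{-j}$. If it does, $\xi(y_j)$ is geometric with mean $t_j\asymp2^j\mu_j$. A geometric variable is at least half its mean with probability at least $1/2$. Thus, for some $\epsilon>0$ independent of $j$,

$$P\{\xi^*\ge t_j/2\}\ge\epsilon2^{-j}.$$

The nonincreasing quantile function of $\xi^*$ is consequently at least $t_j/2$ on $(\epsilon2^{-j-1},\epsilon2^{-j})$. Integrating over these disjoint intervals gives $M(T)\gtrsim\sum_j\mu_j$. □

Convergence in probability does not require the series to converge.

**PROPOSITION 7.** *Suppose that Assumptions 1 through 3 hold, $f$ is concentrated on a ray at temperature $T$, and $f(x)\to\infty$. Then $P\{X_k^*\in\mathcal S^*\}\to1$.*

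**PROOF.** First consider the $Q$-chain. By (2) and (6), the probability that one of $n$ excursions visits a ray state outside $A_s$ is $\lesssim n/s$. Taking $s$ to be a large multiple of $n$ in Lemma 5 shows that the variables

$$\sup_l\frac1{n\,m(x_l)}\sum_{i\le n}\xi_i(x_l),\qquad n\ge1,$$

are tight. Now $m$ tends to zero along the ray and is summable off it. Using Markov's inequality off the ray, we find for each $\epsilon>0$ a finite $F$ such that

$$P\Big\{\max_{x\notin F}\sum_{i\le n}\xi_i(x)>\epsilon n\Big\}<\epsilon\quad\text{for all }n.\tag{8}$$

We next pass to deterministic times. Let $S_r$ be the total length of $r$ excursions. Given $k$, let $\nu$ be the least $r$ with $P\{S_r>k/2\}\ge1/2$. For a positive integer $J$, independence gives

$$P\{S_{J\nu}\le3k\}\le P\{\operatorname{Bin}(J,1/2)\le5\},\qquad P\{S_{\lfloor(\nu-1)/J\rfloor}\le k/2\}\ge2^{-1/J}.$$

For large $J$ and $k$, it follows that $U_k(o)\ge\nu/J$ and $U_{3k}(o)\le J\nu$ with probability close to one. The segment before the first visit to $o$ is finite, and $U_k(o)\to\infty$. Apply (8) with $n=J\nu$ and with $\epsilon/(2J^2)$ in place of $\epsilon$. We obtain, for each $\epsilon>0$, a finite $F$ such that

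$$P\{\max_{x\notin F}U_{3k}(x)>\epsilon U_k(o)\}<\epsilon\quad\text{for all large }k.\tag{9}$$

By the $\epsilon$–$\delta$ form of absolute continuity, Proposition 3 gives the same statement for the lazy version of Algorithm 1. It also transfers recurrence and the almost sure limits $U_n(x)/U_n(o)\to m(x)/m(o)$. By (3), $V_k(x)/V_k(o)$ has the same limit for each $x$.

Almost surely, for large $k$, we have $V_k\le U_{3k}$ and $U_k(o)\le\bar U_k(o)\le3V_k(o)$. Take $3\epsilon<\kappa^{-2}$ and enlarge $F$ to contain $\mathcal S^*$. Then (9) gives $\limsup_kP\{X_k^*\notin F\}\le\epsilon$. The pointwise limits show that $X_k^*\in F\setminus\mathcal S^*$ only finitely often. Letting $\epsilon\to0$ completes the proof. □

We can now prove the main result. For a problem satisfying Assumptions 1 through 3, let $\mathcal T(f)$ be the set of temperatures at which Algorithm 1 converges almost surely. By Theorem 4, it does not depend on the starting point, the noise, or the sample sizes.

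**THEOREM 8.** *Fix any neighborhood structure and weights satisfying Assumption 1, and suppose that Assumption 3 holds.*

1. *For every $f$ satisfying Assumption 2, $\mathcal T(f)$ is an $F_\sigma$ subset of $(0,\infty)$.*
2. *For every $F_\sigma$ set $\mathcal T\subset(0,\infty)$, there is a function $f$ with a unique minimizer and $f(x)\to\infty$ such that $\mathcal T(f)=\mathcal T$. For this $f$, $P\{X_k^*\in\mathcal S^*\}\to1$ at every $T>0$.*

**PROOF.** Let $M_n(T)$ be defined like $M(T)$, with $\min\{\tau,n\}$ in place of $\tau$. It is a sum over finitely many paths and is continuous in $T$. Since $M=\sup_nM_n$, each set $\{T:M(T)\le r\}$ is closed in $(0,\infty)$. Their union over integers $r$ is $\mathcal T(f)$. This proves part 1.

For part 2, write $\beta=1/T$ and $\mathcal B=\{1/T:T\notin\mathcal T\}$. Then $\mathcal B=\bigcap_nO_n$ for decreasing open sets $O_n\subset(0,\infty)$. We may assume that they are nonempty by adding $(0,1/n)$ to $O_n$. Cover each $O_n$ by countably many nondegenerate compact intervals whose concentric doubles lie in $O_n$ and cover each point finitely often (a Whitney covering). List all these intervals and their doubles as

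$$I_i=[\beta_i-\delta_i,\beta_i+\delta_i],\qquad I_i'=[\beta_i-2\delta_i,\beta_i+2\delta_i],\qquad i\ge1.$$

Every $\beta\in\mathcal B$ lies in $I_i$ for infinitely many $i$. Every $\beta\notin\mathcal B$ lies in $I_i'$ for only finitely many $i$.

*Values on a ray.* Fix a ray and put $u_0=0$ and $n_0=0$. Stage $i$ defines $u_n$ for $n_{i-1}<n\le n_i$. Let $q=\lceil e^{i^2}\rceil$, and define $v$ by $e^{v\delta_i}=4^q$. Choose an integer $\lambda>n_{i-1}$ such that $\Gamma=4^q\lambda$ satisfies $\Gamma e^{-v(\beta_i+2\delta_i)}\ge1$. The stage consists of the following consecutive pieces:

- a *first screen* of $\lceil\Gamma e^{-v(\beta_i+2\delta_i)}\rceil$ states with value $H+v$;
- a *second screen* of $\lceil\Gamma e^{v(\beta_i-2\delta_i)}\rceil$ states with value $H-v$;
- for $l=1,\ldots,q$, a run of $4^l\lambda$ states with value $H$, followed by one *pit* with value $i$.

These lengths determine $n_i$ independently of $H$. Choose $H$ so that $H-v\ge n_i$ and $H$ exceeds all earlier values. Every value in stage $i$ is then at least $i$, and $H\ge i$.

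*Values off the ray.* If $x$ is off the ray at distance $n$ from $o$, put

$$f(x)=n^2+\max\{u_0,\ldots,u_{n+1}\}.$$

There are at most $\kappa^{2n}$ states at distance $n$, so the first condition of Definition 3 holds. Every edge between distances $n-1$ and $n$, other than the ray edge, has an endpoint off the ray. These edges have total conductance at most $\kappa^{2n}e^{-\beta(n-1)^2}c(x_{n-1},x_n)$, so the second condition holds too.

Thus $f$ is concentrated on the ray at every temperature. It tends to infinity and has the unique minimizer $o$. Proposition 7 gives convergence in probability. By Theorems 4 and 6, it remains to show that $\Phi(T)=\infty$ exactly when $\beta\in\mathcal B$.

Put $s_n=\sum_{l=1}^ne^{\beta u_l}$, so that $s_n\le\rho_n\le2s_n$. The contributions of the two screens to $s_n$ are between one and two times

$$\Gamma e^{\beta H}e^{v(\beta-\beta_i-2\delta_i)}\quad\text{and}\quad\Gamma e^{\beta H}e^{v(\beta_i-2\delta_i-\beta)},\tag{10}$$

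respectively. The first $l$ runs and pits together contain at most $2\cdot4^l\lambda$ states.

*The case $\beta\in\mathcal B$.* If $\beta\in I_i$, both quantities in (10) are at most $\lambda e^{\beta H}$. So is the contribution of all earlier stages. At the $l$th pit of stage $i$ we therefore have

$$4^l\lambda e^{\beta H}\le\rho_n\le2(5+2\cdot4^l)\lambda e^{\beta H}\le8\cdot4^l\lambda e^{\beta H}.$$

The pits with odd $l$ thus lie in different blocks, and

$$\Phi(T)\ge\tfrac12qe^{-\beta i}\ge\tfrac12e^{i^2-\beta i}.$$

This holds for infinitely many $i$, so $\Phi(T)=\infty$.

*The case $\beta\notin\mathcal B$.* For all large $i$ we have $\beta\notin I_i'$, so one quantity in (10) is at least $\Gamma e^{\beta H}$. All the runs and pits of stage $i$ add at most $2\Gamma e^{\beta H}$ to $s_n$. The values of $\rho_n$ at these pits are therefore within a factor of 6 of one another. Hence the pits meet at most four blocks and contribute at most $4e^{-\beta i}$ to (5). The other states of the stage contribute at most $n_ie^{-\beta n_i}$. Both bounds are summable in $i$, so $\Phi(T)<\infty$. □

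**REMARK 2.** Possible choices of $\mathcal T$ include $(1,\infty)$, a single point, and the positive rationals. The positive irrationals cannot occur, because they do not form an $F_\sigma$ set.

**REMARK 3.** The second algorithm of Alrefaei and Andradóttir (1999) runs the same chain and reports the state with the best cumulative sample average. For the functions just constructed, it converges almost surely at every temperature. Indeed, recurrence and Proposition 3 show that every state is sampled infinitely often. For any $\delta>0$, Chebyshev's inequality and Assumption 3 show that only finitely many estimates in Step 2 err by more than $\delta$. Eventually the cumulative averages at all sampled states are therefore within $2\delta$ of their means, which suffices because $f(x)\to\infty$. The behavior in Theorem 8 is thus caused by counting visits.

## 4. Optimization over Integer Lattices

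Let $\mathcal S=\mathbb Z^d$, with $R'=1$ between nearest neighbors and $o=0$. Write $|x|$ for the maximum norm.

**ASSUMPTION 4.** *There is a nondecreasing function $g$ on $\{0,1,\ldots\}$ such that $\sup_x|f(x)-g(|x|)|<\infty$.*

This allows infinitely many local optima. Put

$$w(r)=e^{-g(r)/T},\qquad w_j=w(2^j),\qquad\Omega(r)=\sum_{s=1}^r\frac{s^{1-d}}{w(s)}.$$

**THEOREM 9.** *Under Assumptions 2 through 4, Algorithm 1 converges almost surely if and only if*

$$\sum_{j\ge0}w_j<\infty\quad(d=1,2),\qquad\qquad\sum_{j\ge0}\frac1{\Omega(2^j)}<\infty\quad(d\ge3).\tag{11}$$

**PROOF.** By Theorem 4, it suffices to show that (11) is equivalent to $M(T)<\infty$.

*Dimension one.* An excursion stays in one half-line, so $M(T)$ is finite exactly when the series (5) is finite for both half-lines. On either one, $\rho_n\asymp\Omega(n)$ and $e^{-u_n/T}\asymp w(n)$. Making these substitutions in the blocks and in (5) changes the series by at most a constant factor.

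Since $\Omega(2n)\ge2\Omega(n)$, the points $2^i$ lie in different blocks, and the series is at least $\sum_iw_i$. For the reverse bound, let $i\ge1$ and $2^i\le n<2^{i+1}$. Then $\Omega(n)\ge2^{i-1}/w_{i-1}$. If $n\in B_j$, we also have $w(n)\le n/\Omega(n)\le2^{i+1-j}$. Summing over the possible $j$ shows that these $n$ contribute at most $16w_{i-1}$.

*Resistance estimates for $d\ge2$.* We have $m(x)\asymp w(|x|)$ and $c(x,y)\asymp w(\max\{|x|,|y|\})$. Let $\Lambda$ be the supremum of $|X_k|$ over an excursion of the exact chain. Put $\chi(r)=\ln(r+2)$ if $d=2$ and $\chi(r)=1$ if $d\ge3$. We claim that

$$P\{\Lambda\ge r\}\asymp\frac1{\Omega(r)},\qquad m(x)\mathcal R(0,x)\lesssim\chi(|x|).\tag{12}$$

The Nash-Williams bound, applied to concentric boxes, gives $\mathcal R(0,\{|y|=r\})\gtrsim\Omega(r)$. For the upper bounds we use the method of random paths (Lyons and Peres 2016, §2.5). Join $0$ to a uniformly chosen point of $\{|y|=r\}$ by a lattice path that stays in the box and within a bounded distance of the straight segment. An edge at distance $s$ from $0$ is used with probability $\lesssim(1+s)^{1-d}$. The mean flow therefore has energy $\lesssim\Omega(r)$, and (2) gives the first estimate.

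For the second, join both $0$ and $x$ in this way to a uniformly chosen point of the box $\{|y|\le|x|\}$. The same bound on edge probabilities holds, with $s$ measured from the respective starting point. All conductances in this box are $\gtrsim w(|x|)$. The difference of the two mean flows is a unit flow from $0$ to $x$ with energy $\lesssim\chi(|x|)/w(|x|)$. This proves (12).

*Sufficiency for $d\ge2$.* If $d=2$, then $\Omega(2^j)\gtrsim j/w_{\lfloor j/2\rfloor}$, so (11) implies $\sum_jj/\Omega(2^j)<\infty$. For every $d\ge2$, (11) and (12) therefore give recurrence and

$$E[\chi(\Lambda)\ln(\Lambda+2)]<\infty.$$

For a constant $C$, put $t(r)=C\chi(r)\ln(r+2)$. Then

$$\xi^*\le t(\Lambda)+\sum_x[\xi(x)-t(|x|)]^+.$$

For $x\ne0$, given $\xi(x)>0$, the variable $\xi(x)$ is geometric with mean $\lesssim\chi(|x|)$. If $C$ is large enough, the term indexed by $x$ has expectation $\lesssim(|x|+2)^{-d-1}$. Hence $M(T)<\infty$.

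*Necessity for $d\ge3$.* If $\Lambda\ge2^j$, then $\tau>2^j$. For large $j$, Lemma 1 gives

$$P\{\Lambda\ge2^j\}\le P\{\xi^*\ge bj\ln2\}+\exp(-2^{j/3}).$$

If $M(T)<\infty$, the right side is summable, and (12) gives (11).

*Necessity for $d=2$.* We adapt the repeated trials argument that Erdős and Taylor (1960) use for simple random walk. Call $i$ *regular* if $w_{i+1}\ge w_i/2$. For a large regular $i$, let $s=\lfloor2^{i/2}\rfloor$. For $1\le l\le\lfloor2^i/(2s)\rfloor$, trial $l$ begins when the chain first reaches norm $2^i+(2l-1)s$, at a state $x$. It ends when the chain next reaches $\{y:|y-x|=s\}$.

The trials are disjoint in time and take place in $\{2^i\le|y|\le2^{i+1}\}$, where masses and conductances are $\asymp w_i$. By the Nash-Williams bound, the number of visits to $x$ in a trial is, given the past, geometric with mean $\gtrsim\ln s\gtrsim i$. For a sufficiently small fixed $\epsilon>0$, it is at least $\epsilon i^2$ with conditional probability at least $2^{-i/4}$. There are at least $2^{i/2}/4$ trials, and all of them end before $\tau$ if $\Lambda\ge2^{i+1}$. Thus

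$$P\{\Lambda\ge2^{i+1},\ \xi^*<\epsilon i^2\}\le\exp(-2^{i/4}/4).\tag{13}$$

Suppose that $\sum_jw_j=\infty$. Let $\mathcal J$ be the set of $j$ for which $[j/2,j-1]$ contains a regular integer. For $j\notin\mathcal J$ we have $w_j\le2^{-\lfloor j/2\rfloor}w_0$, so $\sum_{j\in\mathcal J}w_j=\infty$. Since $\Omega(2^j)\lesssim j/w_j$, (12) and (13) give, for large $j\in\mathcal J$,

$$w_j\lesssim jP\{\xi^*\ge\epsilon j^2/4\}+j\exp(-2^{j/8}/4).$$

Hence $\sum_jjP\{\xi^*\ge\epsilon j^2/4\}=\infty$, which implies $M(T)=\infty$. □

**REMARK 4.** Table 1 evaluates (11) for two growth rates with a constant $A>0$. In its first row, the algorithm can converge even though the exact chain has no stationary distribution at any temperature.

**Table 1. Temperatures at Which Algorithm 1 Converges Under Assumptions 2 Through 4**

| $g(r)$ | Convergence, $d=1,2$ | Convergence, $d\ge3$ | $\sum_xe^{-f(x)/T}<\infty$ |
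|---|---|---|---|
| $A\ln\ln(r+3)$ | $T<A$ | no $T$ | no $T$ |
| $A\ln(r+1)$ | all $T$ | $T<A/(d-2)$ | $T<A/d$ |

## 5. Slowly Increasing Sample Sizes

Assumption 3 allows $L_k$ of order $k^\gamma$ for every $\gamma>1$. On a finite region, $L_k\to\infty$ is enough. We now show that the exponent 1 cannot be lowered in Theorem 4.

Let $\mathcal S=\{0,1,2,\ldots\}$, with $R'=1$ between nearest neighbors, and let

$$f(3j)=j,\qquad f(3j+1)=f(3j+2)=2j+2,\qquad j\ge0.\tag{14}$$

This function grows linearly and has the unique minimizer $0$. By Remark 1, $M(T)<\infty$ for every $T$.

**THEOREM 10.** *Let $0<\gamma<1$ and $L_k=\lceil(k+1)^\gamma\rceil$. There are unbiased observations of the function (14), with uniformly bounded variance, such that $P\{X_k^*\to\infty\}>0$ for every $T>0$ and every $X_0$.*

**PROOF.** Choose $\alpha\in(2,1+1/\gamma)$ and put $\theta=\gamma(\alpha-1)<1$. Let the observations be exact except at the states $3j+1$. At those states, add a symmetric error $\eta$ with $P\{|\eta|>y\}=y^{-\alpha}$ for $y\ge1$. Its variance is finite.

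Independent symmetric variables satisfy $P\{|\sum_i\eta_i|>y\}\ge\frac12P\{\max_i|\eta_i|>y\}$ (Feller 1971, §V.5). An average of $L$ errors is therefore below $-(j+2)$ with probability at least $L^{1-\alpha}(j+2)^{-\alpha}/8$. For $j\ge1$ it follows that

$$a_k(3j,3j+1)\gtrsim(k+1)^{-\theta}j^{-\alpha},\qquad a_k(3j+1,3j+2)\ge\tfrac12,\qquad a_k(3j+2,3j+3)=1.$$

In the other direction, $a_k(3j,3j-1)=e^{-j/T}$, because both values are observed exactly.

Choose an integer $p$ with $p(1-\theta)\ge\alpha+2$, and put $t_j=j^p$. For $j\ge J$, let $E_j$ be the event that the chain moves from $3j$ to $3j-1$ during $[t_J,t_{j+1}]$. Let $E_j'$ be the event that it stays in $\{3j,3j+1,3j+2\}$ throughout $[t_j,t_{j+1}]$.

Condition on any history up to time $t_J$. Then $E_j$ has probability at most $t_{j+1}e^{-j/T}$. From any state of $\{3j,3j+1,3j+2\}$ before time $t_{j+1}$, the chain reaches $3j+3$ within three steps with probability $\gtrsim j^{-\alpha-p\theta}$. Since $t_{j+1}-t_j\ge j^{p-1}$, the event $E_j'$ has probability at most $e^{-\epsilon j}$ for some $\epsilon>0$ and all large $j$. For large $J$, these bounds sum to less than one over $j\ge J$. Also $P\{X_{t_J}\ge3J\}>0$.

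Thus, with positive probability, $X_{t_J}\ge3J$ and none of the events $E_j,E_j'$ occurs. In that case, if $X_{t_j}\ge3j$, the chain stays at or above $3j$ until time $t_{j+1}$. It also reaches a state at or above $3j+3$ by then and does not fall back below $3j+3$. By induction, $X_k\to\infty$. Each state is then visited finitely often, and Lemma 1 gives $X_k^*\to\infty$. □

## 6. Conclusion

Under Assumptions 1 through 3, the most visited state of constant temperature simulated annealing converges almost surely exactly when the largest visit count in one excursion of the exact chain has finite mean. We have turned this condition into explicit tests for functions concentrated on a ray and for nearly radial functions on $\mathbb Z^d$. Without regularity of the objective function, any $F_\sigma$ set of temperatures can occur, on any admissible neighborhood structure. Convergence at one temperature then implies nothing about convergence at another.

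Several questions remain. The functions in Theorem 8 are very irregular, and we have not determined which sets of temperatures occur for Lipschitz functions. Our results also leave open the borderline case of sample sizes of order $k$, and they give no convergence rates.
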